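# When Can Conditional Confidence Intervals Be Compatible with Selection?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a confidence interval (CI) is reported only if it meets some criterion, and that it must cover its parameter conditionally on being reported. Adjusting for selection changes the intervals, which in turn changes the selection. Weinstein and Ramdas observed that this cycle collapses when the intervals must determine the sign. We ask when it has a fixed point, allowing any selection rule and any conditional CI, and how often a fixed point can report.

For localizing a normal mean, we find the highest attainable conditional confidence. It depends only on how the target sets overlap, and not on the sample size. For sign determination with a tolerance, we find the most powerful fixed point. Our main result concerns limits on length or volume in exponential families. Selection can redistribute the determinant of the Fisher information over the parameter space in any way, but cannot increase its integral. The best selection probability has an exact exponential rate, given by a Monge–Ampère envelope and attained at all parameter values simultaneously. For a proportion, the smallest conditionally valid margin of error is asymptotically $z_{\alpha/2}/\sqrt{6n}$, in place of the textbook $z_{\alpha/2}/\sqrt{4n}$.

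## 1 Introduction

Imagine a laboratory that runs a long series of experiments, and publishes a CI only when it is worth reading. Perhaps it must settle the direction of the effect, or perhaps it must be short. The laboratory's statistician knows that selection ruins coverage, so she replaces each selected interval by one that is valid conditionally on selection. Some of the new intervals no longer meet the standard. Dropping them is a further selection, which calls for a further adjustment. Can this process end with anything left to publish?

Weinstein and Ramdas (2019, Section 6.2) describe this cycle in their study of online control of the false coverage rate (FCR) of Benjamini and Yekutieli (2005). In their simulation, two rounds of discarding the intervals that cross zero reduce 76 selections to 8. They assert that no choice of conditional CI avoids the problem, and they count incompatibility with selection as a main drawback of the conditional approach. Their marginal procedure, LORD-CI, is free of it, as is the offline procedure of Weinstein and Yekutieli (2020).

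In this paper we study the fixed points of the cycle for general reporting criteria. We obtain three answers.

1. **Localization.** For a normal mean there is an explicit ceiling on the conditional confidence, and any lower confidence is attainable from a single observation. The ceiling is $1/2$ for the sign, which proves the assertion above. It jumps to $1$ as soon as the two half-lines overlap in an interval.
2. **Sign with a tolerance.** If intervals may cross zero by $\delta>0$, the cycle converges. The best fixed point selects above a threshold of order $1/\delta$.
3. **Size.** Suppose that reports must be as small as if the Fisher information had determinant $f(\theta)$. For large samples, a fixed point exists if $\int f$ is less than the volume of the mean space, and does not exist if it is greater. We determine the optimal selection probability on the exponential scale.

Earlier work on conditional CIs fixes the selection rule first. Weinstein, Fithian and Benjamini (2013) and Frostig, Benjamini and Heller (2024) design intervals that determine the sign early, while Kivaranovic and Leeb (2021) and Dzemski, Okui and Wang (2025) study the length and location of conditional intervals. The gain in accuracy from abstaining has been studied in classification (Chow, 1970) and in quantum estimation and testing (Gendra et al., 2013; Regula, Lami and Wilde, 2024). A known Fisher information inequality shows that a $v$-fold gain requires a selection probability of at most $1/v$ (Combes et al., 2014; see also Fithian, Sun and Taylor, 2014). We will see that when the gain is required throughout a region, the probability must be exponentially small. We are not aware of an earlier characterization of the fixed points or of their power.

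Section 2 defines the problem. Sections 3, 4 and 5 give the three answers in turn, and Section 6 discusses what they mean for online inference.

## 2 Problem Setup

Conditional coverage is a property of a single experiment, so we drop the time index. Let $X$ be the mean of $n$ independent draws from the exponential family
$$\exp\{\langle\theta,y\rangle-A(\theta)\}\,\mu(dy),\qquad \theta\in\mathbb R^d .$$
Here $\mu$ is a probability measure not concentrated on a hyperplane, and $A$ is finite everywhere. This includes the normal, Poisson and multinomial families. The *normal case* is $X\sim N(\theta,\mathrm{Id}/n)$, where $A(\theta)=|\theta|^2/2$. We write $\mu_n$ for the law of $X$ at $\theta=0$.

The *mean space* $\mathcal M$ is the interior of the convex hull of the support of $\mu$. The map $\nabla A$ is a diffeomorphism onto $\mathcal M$. Its inverse is $\nabla A^*$, where a star denotes the convex conjugate, and $A^*=\infty$ outside $\overline{\mathcal M}$ (Barndorff-Nielsen, 1978).

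The parameter is known to lie in $\Theta\subseteq\mathbb R^d$. A *criterion* is a collection $\mathcal K$ of subsets of $\Theta$, the acceptable reports. We assume that the relation $\theta\in K$ is jointly measurable.

**Definition 1 (Compatible procedure).** A procedure sets $S=1$ with probability $w(X)$, and in that case reports a set $I\in\mathcal K$ drawn from a distribution that depends on $X$. It is *compatible with $\mathcal K$ at level $\alpha\in(0,1)$* if
$$s(\theta):=\Pr\nolimits_\theta\{S=1\}>0\quad\text{and}\quad \Pr\nolimits_\theta\{\theta\notin I\mid S=1\}\le\alpha\qquad\text{for all }\theta\in\Theta .$$

These are the nontrivial fixed points of the cycle, since nothing needs to be discarded or readjusted. Asking only that $I$ be contained in a member of $\mathcal K$ leads to the same problem, because enlarging $I$ preserves coverage. The randomization can be treated as part of the observation, so every compatible procedure is a legitimate step of an online CI protocol.

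Selection preserves the exponential family structure (Fithian, Sun and Taylor, 2014). Given $S=1$, the law of $X$ is
$$\exp\{n(\langle\theta,x\rangle-\psi_n(\theta))\}\,w(x)\,\mu_n(dx),\qquad \psi_n:=A+\tfrac1n\log s. \tag{1}$$
The function $\psi_n$ is convex, and $\psi_n\le A$ on all of $\mathbb R^d$ because $s\le1$.

## 3 Which localization criteria are feasible

For $E\subseteq\Theta$, let
$$\operatorname{val}(E)=\sup_p\ \inf_{\theta\in E}\ p\{K:\theta\in K\},$$
where $p$ ranges over probability distributions on $\mathcal K$. This is the confidence attainable on $E$ without any data. Define the *ceiling* of the criterion by
$$\beta(\mathcal K)=\inf_{\theta\in\Theta}\ \sup_{r>0}\ \operatorname{val}\big(\Theta\cap B(\theta,r)\big).$$
We call $\mathcal K$ *polyhedral* if $\Theta=\mathbb R^d$ and membership in every $K\in\mathcal K$ is determined by the signs, in $\{-,0,+\}$, of a fixed list of affine functions $\ell_1,\dots,\ell_m$.

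**Theorem 1.** *Consider the normal case, with any $n$.*

*(i) If $1-\alpha>\beta(\mathcal K)$, no compatible procedure exists.*

*(ii) If $1-\alpha<\beta(\mathcal K)$, and $\Theta$ is compact or $\mathcal K$ is polyhedral, a compatible procedure exists.*

*Proof.* (i) The law of $X$ is continuous in $\theta$ in total variation. Since $s>0$, so is the law $p_\theta$ of $I$ given $S=1$. Hence $p_{\theta_0}$ covers every $\theta\in\Theta\cap B(\theta_0,r)$ with probability at least $1-\alpha-o(1)$ as $r\to0$. This gives $\beta(\mathcal K)\ge1-\alpha$.

(ii) Fix $\beta'$ with $1-\alpha<\beta'<\beta(\mathcal K)$. We will find finitely many sets $E_j$ with $\operatorname{val}(E_j)>\beta'$, and a label $J$ such that $\Pr_\theta\{\theta\notin E_J\mid S=1\}$ is as small as we wish, uniformly in $\theta$. This suffices, because we can then draw $I$ from a distribution that has confidence $\beta'$ on $E_J$. By Lemma 1, stated after this proof, the conditional probabilities of the labels can be made proportional to the exponentials of any affine functions of $\theta$.

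Suppose that $\Theta$ is compact. By the Lebesgue number lemma, there is $r>0$ such that $\operatorname{val}(\Theta\cap B(t,r))>\beta'$ for every $t\in\Theta$. Take an $r/2$-net $t_1,\dots,t_N$ of $\Theta$, and let $E_j=\Theta\cap B(t_j,r)$. Give label $j$ probability proportional to $\exp(-\lambda|\theta-t_j|^2)$. This is allowed, since the factor $\exp(-\lambda|\theta|^2)$ cancels. The error probability is at most $N\exp(-3\lambda r^2/4)$, and we take $\lambda$ large.

Suppose now that $\mathcal K$ is polyhedral. For $\sigma\in\{-1,0,1\}^m$ and $\eta>0$, put
$$E_\sigma=\{\theta:\ |\ell_j(\theta)|<\eta\text{ if }\sigma_j=0,\ \ \sigma_j\ell_j(\theta)>0\text{ otherwise}\},$$
$$F_\sigma=\{\theta:\ \ell_j(\theta)=0\text{ if }\sigma_j=0,\ \ \sigma_j\ell_j(\theta)\ge0\text{ otherwise}\}.$$
By Farkas' lemma, an infeasible finite system of weak linear inequalities remains infeasible after a small relaxation. We can therefore fix $\eta$ so that $E_\sigma\ne\varnothing$ implies $F_\sigma\neq\varnothing$ for every $\sigma$.

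Take $\theta^*\in F_\sigma$. For $\theta\in E_\sigma$ and $0<t\le1$, the point $\theta^*+t(\theta-\theta^*)$ has the same signs as $\theta$. So every pattern of membership that occurs in $E_\sigma$ also occurs in each ball around $\theta^*$, and $\operatorname{val}(E_\sigma)\ge\beta(\mathcal K)$.

Draw the coordinates $\sigma_j\in\{-1,0,1\}$ independently, with probabilities proportional to
$$e^{\lambda(-\ell_j(\theta)-\eta/2)},\qquad 1,\qquad e^{\lambda(\ell_j(\theta)-\eta/2)}.$$
The joint law has the form allowed by Lemma 1. Each value of $\sigma_j$ that would exclude $\theta$ from $E_\sigma$ has probability at most $e^{-\lambda\eta/2}$. The error probability is thus at most $2me^{-\lambda\eta/2}$. Labels with $E_\sigma=\varnothing$ count as errors, and may receive any report. ∎

**Lemma 1.** *In the normal case, for any $a_1,\dots,a_N\in\mathbb R^d$ and $b_1,\dots,b_N\in\mathbb R$, there are a selection rule and a label $J$ such that, for all $\theta\in\mathbb R^d$,*
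$$\Pr\nolimits_\theta\{J=j\mid S=1\}\propto\exp(\langle a_j,\theta\rangle+b_j).$$

*Proof.* On observing $x$, select with label $j$ with probability
$$w_j(x)=\kappa\exp(b_j+n|x|^2/2)\,\mathbf 1\{|x-a_j/n|\le1\},$$
where $\kappa>0$ is so small that $\sum_jw_j\le1$. Substituting $x=a_j/n+y$ shows that $\mathbb E_\theta w_j(X)$ equals $\exp(\langle a_j,\theta\rangle+b_j)$ times a positive factor that does not depend on $j$. ∎

The ceiling is easy to compute in examples.

- For a finite partition it is $1/k$, where $k$ is the largest number of cells whose closures share a point. It is thus $1/2$ for the sign.
- For naming $k$ of $d$ treatments so as to include a best one, it is $k/d$. No amount of data improves on a random guess.
- For any open cover it is $1$. For instance, one observation suffices to name a treatment within $\delta$ of the best, for any $\delta>0$ and any conditional confidence below one.

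Similar continuity obstructions appear in the theory of replicable learning (Chase, Moran and Yehudayoff, 2023).

The same ceiling governs the positive FCR, or pFCR. This is the expected proportion of noncovering reports, given that there is at least one report.

**Corollary 1.** *Consider $T$ independent normal experiments with a common criterion $\mathcal K$, where $\Theta$ is compact or $\mathcal K$ is polyhedral. If $1-\alpha<\beta(\mathcal K)$, some online procedure selects with positive probability, reports only members of $\mathcal K$, and has $\mathrm{pFCR}\le\alpha$ for all parameters. If $1-\alpha>\beta(\mathcal K)$, no such procedure exists, even offline.*

*Proof.* Using a level $\alpha$ conditional CI at every step gives $\mathrm{pFCR}\le\alpha$ (Weinstein and Ramdas, 2019, Theorem 2). For the converse, let all $T$ parameters equal $\theta$, and choose one of the reports uniformly at random. Given that there is a report, the chosen one misses $\theta$ with probability equal to the pFCR. The proof of Theorem 1(i) now applies to the pooled data. ∎

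## 4 Sign determination with a tolerance

Let $X\sim N(\theta,1)$ and $\alpha<1/2$. We allow an interval to cross zero by $\delta$, so the criterion consists of $K_+=(-\delta,\infty)$ and $K_-=(-\infty,\delta)$. Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and put
$$e(c)=\frac{\bar\Phi(c+\delta)}{\bar\Phi(c+\delta)+\bar\Phi(c-\delta)},\qquad c(\delta,\alpha)=\min\{c\ge0:e(c)\le\alpha\}.$$
The normal hazard rate increases strictly to infinity. So for $\delta>0$ the function $e$ decreases strictly to zero, and $c(\delta,\alpha)$ is finite.

**Theorem 2.** *Let $\delta>0$ and $c=c(\delta,\alpha)$. Selecting when $|X|>c$ and reporting $K_{\operatorname{sign}X}$ is compatible. Moreover, every compatible procedure satisfies*
$$\tfrac12\{s(\theta)+s(-\theta)\}\le\Pr\nolimits_\theta\{|X|>c\}\qquad\text{for all }\theta\in\mathbb R .$$

*Proof.* If $|\theta|<\delta$, both sets cover $\theta$. Otherwise the conditional odds of an error are $\bar\Phi(c+|\theta|)/\bar\Phi(c-|\theta|)$, which is largest at $|\theta|=\delta$. This proves compatibility.

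For optimality we may assume $c>0$. Each report misses one of the two points $\pm\delta$. Adding the coverage constraints at these points gives
$$\int w\,g\,\phi\le0,\qquad g(x)=(1-\alpha)e^{-\delta|x|}-\alpha e^{\delta|x|}.$$
Equality holds for $w^*=\mathbf 1\{|x|>c\}$, because $e(c)=\alpha$. Since $g$ decreases strictly in $|x|$, it follows that $g(c)>0$. Let $\kappa=\cosh(\theta c)/g(c)$. Then $\cosh(\theta x)-\kappa g(x)$ has the sign of $|x|-c$, so
$$\int(w^*-w)\cosh(\theta x)\,\phi\ \ge\ \kappa\int(w^*-w)\,g\,\phi\ \ge\ 0 .$$
Multiplying by $e^{-\theta^2/2}$ gives the claim. ∎

Since the hazard rate at $u$ is asymptotic to $u$, we have
$$c(\delta,\alpha)\sim\frac{1}{2\delta}\log\frac{1-\alpha}{\alpha}\qquad(\delta\to0).$$
At $\alpha=0.1$, the rule $|X|>3$ is compatible with a tolerance of about one third of a standard error. A tolerance of one tenth already requires a threshold near $10.9$.

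We can also follow the cycle itself.

**Proposition 1.** *Start from the rule $|X|>c_0$. Repeatedly construct the open equal-tailed $1-\alpha$ conditional CI, and discard it unless it lies in $K_+$ or $K_-$. Up to null sets, the rule after $k$ rounds is $|X|>c_k$. If $\delta>0$, then $c_k\to\max\{c_0,c(\delta,\alpha/2)\}$. If $\delta=0$, then $\bar\Phi(c_k)=\alpha^k\bar\Phi(c_0)$.*

*Proof.* Suppose that the current threshold is $c$. By the monotone likelihood ratio property, the interval at $x$ lies in $K_+$ exactly when
$$\Pr\nolimits_{-\delta}\{X\ge x\mid |X|>c\}\le\alpha/2.$$
The condition for $K_-$ is symmetric. If $e(c)\le\alpha/2$, nothing is discarded. Otherwise the new threshold $c'>c$ solves
$$\bar\Phi(c'+\delta)=\tfrac\alpha2\{\bar\Phi(c+\delta)+\bar\Phi(c-\delta)\}.$$
For $\delta=0$ this is the stated recursion. For $\delta>0$, the map $c\mapsto c'$ is continuous and increasing, and it fixes $c$ exactly when $e(c)=\alpha/2$. Iterates that start below this point therefore increase to it. ∎

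## 5 Selecting on the size of the confidence set

We now require reports to be small. Let $\Theta$ be compact and convex with nonempty interior, and let $f$ be continuous and positive on $\Theta$. Let $\chi^2$ be the $1-\alpha$ quantile of the $\chi^2_d$ distribution, and let $\omega_n$ be the volume of a ball of radius $\chi/\sqrt n$. The criterion is
$$\mathcal K_n=\Big\{I\subseteq\Theta:\ \int_I\sqrt{f(\theta)}\,d\theta\le\omega_n\Big\}. \tag{2}$$
When $f=\det D^2A$, the determinant of the Fisher information, the usual Wald ellipsoid meets this bound asymptotically with equality. Thus $f$ is the information that the criterion demands. The weight also lets us limit the volume in any smooth parametrization.

### 5.1 A conservation law and the price of selection

We use three standard facts about finite convex functions $\psi$ on $\mathbb R^d$; see Villani (2003, Chapters 2 and 4).

- **(F1)** (Alexandrov.) The function $\psi$ has a second-order Taylor expansion almost everywhere, with Hessian $D^2\psi$. Its distributional Hessian is $D^2\psi\,d\theta$ plus a positive semidefinite singular part.
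- **(F2)** The integral $\int\det D^2\psi$ is at most the volume of the set of all subgradients of $\psi$.
- **(F3)** (Brenier, 1991; McCann, 1997.) If $h>0$ on $\Theta$ and $C_0$ is a convex body of volume $\int_\Theta h$, there is a convex $\psi$ with all subgradients in $C_0$ and $\det D^2\psi=h$ almost everywhere on $\Theta$.

Define
$$\mathcal C=\{\psi:\mathbb R^d\to\mathbb R\ \text{convex}:\ \psi\le A\text{ on }\mathbb R^d,\ \ \det D^2\psi\ge f\text{ a.e. on }\Theta\},$$
and let $\Psi=\sup_{\psi\in\mathcal C}\psi$ be its upper envelope. The volume of $\mathcal M$ may be infinite.

**Theorem 3.**

*(i) If $\int_\Theta f>\operatorname{vol}(\mathcal M)$, then for all large $n$ no procedure is compatible with $\mathcal K_n$.*

*(ii) If $\int_\Theta f<\operatorname{vol}(\mathcal M)$, then compatible procedures exist for all large $n$. Every sequence of them satisfies*
$$\limsup_{n\to\infty}\tfrac1n\log s_n(\theta)\le\Psi(\theta)-A(\theta)\qquad\text{for all }\theta\in\Theta. \tag{3}$$
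*There is one sequence, reporting ellipsoids intersected with $\Theta$, for which $\frac1n\log s_n\to\Psi-A$ uniformly on $\Theta$.*

A change of variables gives $\operatorname{vol}(\mathcal M)=\int_{\mathbb R^d}\det D^2A$. The theorem therefore compares the total information demanded with the total supplied by the model. Where the information is supplied affects only the selection probability.

The proof uses two lemmas, which follow it. Lemma 2 shows that coverage forces $\det D^2\psi\ge f$, and Lemma 3 builds a procedure from a smooth $\psi$.

*Proof.* (i) Here $\mathcal M$ is open and convex with finite volume, hence bounded. Suppose that compatible procedures exist for infinitely many $n$. The functions $\psi_n-\psi_n(0)$ from (1) have gradients in $\overline{\mathcal M}$. A subsequence thus converges locally uniformly to a convex $\psi$ with subgradients in $\overline{\mathcal M}$. Lemma 2 and (F2) give
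$$\int_\Theta f\le\int\det D^2\psi\le\operatorname{vol}(\mathcal M),$$
a contradiction.

(ii) *The upper bound.* Fix $\theta_1\in\Theta$, and pass to a subsequence attaining the limit superior at $\theta_1$, which we may assume is finite. By convexity,
$$2\psi_n(\theta_1)-A(2\theta_1-\theta)\le\psi_n(\theta)\le A(\theta).$$
So a further subsequence converges locally uniformly to a convex $\psi\le A$. Lemma 2 gives $\psi\in\mathcal C$. Hence $\psi(\theta_1)\le\Psi(\theta_1)$, which is (3).

*A member of $\mathcal C$ with room to spare.* Choose a convex body $C_0\subset\mathcal M$ of volume $(1+\gamma)^d\int_\Theta f$, for some $\gamma>0$. By (F3), there is a convex $\psi_0$ with subgradients in $C_0$ and $\det D^2\psi_0=(1+\gamma)^df$ a.e. on $\Theta$. It satisfies
$$\psi_0(\theta)-\psi_0(0)\le\max_{x\in C_0}\langle\theta,x\rangle\le A(\theta)+\max_{C_0}A^*.$$
After subtracting a constant, $\psi_0\in\mathcal C$. In particular, $\Psi$ is finite and convex, hence continuous.

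*Approximating the envelope.* The class $\mathcal C$ is closed under finite maxima. Indeed, at almost every point the maximum is touched from below by one of the functions and both have Taylor expansions, so the maximum has the larger Hessian. By compactness, for each $\varepsilon\in(0,1)$ there is then $\psi_1\in\mathcal C$ with $\psi_1\ge\Psi-\varepsilon$ on $\Theta$.

Put $\psi_2=(1-\varepsilon)\psi_1+\varepsilon\psi_0$. Then $\psi_2\le A$, and $\psi_2=\Psi+O(\varepsilon)$ on $\Theta$. Since $\det^{1/d}$ is concave on positive semidefinite matrices,
$$(\det D^2\psi_2)^{1/d}\ge(1+\varepsilon\gamma)f^{1/d}\quad\text{a.e. on }\Theta. \tag{4}$$
The subgradients of $\psi_1$ lie in $\overline{\mathcal M}$, because $\psi_1^*\ge A^*$. So the subgradients of $\psi_2$ on $\Theta$ form a compact subset of $\mathcal M$. Choose a compact convex $C\subset\mathcal M$ that contains this subset in its interior.

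*Smoothing.* Fix an interior point $\theta^\circ$ of $\Theta$, and set
$$\psi(\theta)=(\psi_2*\rho)\big(\theta^\circ+\lambda(\theta-\theta^\circ)\big)+\tau|\theta|^2 .$$
Here $\lambda<1$ and $\tau>0$, and the mollifier $\rho$ is so narrow that, for $\theta\in\Theta$, the convolution uses only interior points of $\Theta$.

Let $\lambda\to1$, and let $\tau$ and the width of $\rho$ tend to zero. By (F1), (4), Jensen's inequality and the uniform continuity of $f$, eventually $\det D^2\psi>f$ on $\Theta$. Also $\psi\to\psi_2$ locally uniformly. Limits of gradients of these convex functions are subgradients of $\psi_2$, so eventually $\nabla\psi(\Theta)\subset\operatorname{int}C$. We may further arrange that $|\psi-\psi_2|\le\varepsilon$ on $\Theta\cup\nabla A^*(C)$.

For $x\in C$ and $t=\nabla A^*(x)$, we then have
$$\psi^*(x)\ge\langle t,x\rangle-\psi(t)\ge\langle t,x\rangle-A(t)-\varepsilon=A^*(x)-\varepsilon .$$
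Lemma 3 now gives compatible procedures for all large $n$, whose limiting rate is uniformly within $O(\varepsilon)$ of $\Psi-A$. Letting $\varepsilon\to0$ slowly with $n$ completes the proof. ∎

### 5.2 From coverage to curvature, and back

The first lemma assumes nothing about the selection rule. This matters, because an irregular rule can leave the conditional law of $X$ far from normal.

**Lemma 2.** *Consider procedures compatible with $\mathcal K_n$ along a sequence $n\to\infty$. Suppose that the functions $\psi_n$ in (1), after subtracting constants, converge locally uniformly to $\psi$. Then $\det D^2\psi\ge f$ almost everywhere on $\Theta$.*

*Proof.* Suppose that $\psi$ has a Taylor expansion at an interior point $\theta_0$, and that $\det D^2\psi(\theta_0)<f(\theta_0)$. Choose $\eta>0$ and $f_0$ so that $V=D^2\psi(\theta_0)+\eta\,\mathrm{Id}$ satisfies $\det V<f_0<f(\theta_0)$. Put
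$$q(\theta)=\psi(\theta_0)+\langle\nabla\psi(\theta_0),\theta-\theta_0\rangle+\tfrac12(\theta-\theta_0)^\top V(\theta-\theta_0).$$
In this proof, distances are measured in the norm $(u^\top Vu)^{1/2}$, and $B_r$ is the closed ball of radius $r$ around $\theta_0$. Take $r$ so small that $B_r\subset\Theta$, that $f\ge f_0$ on $B_r$, and that $\theta_0$ is the unique maximizer of $\psi-q$ on $B_r$.

Draw $\theta$ from the density proportional to $\exp\{n(\psi_n-q)\}$ on $B_r$. Then draw $X$ from (1), and draw the report $I$. Compatibility gives $\Pr\{\theta\in I\}\ge1-\alpha$. Uniform convergence of $\psi_n$, up to constants, gives $\theta\to\theta_0$ in probability.

The factor $e^{n\psi_n}$ cancels from the joint law. So the posterior density given $(X,I)$ is proportional to $\exp\{n(\langle\theta,X\rangle-q(\theta))\}$ on $B_r$. This is exactly a normal law $N(m,(nV)^{-1})$ truncated to $B_r$, for some $m=m(X)$.

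We claim that the truncation is negligible. Suppose that $m\notin B_{r/2}$. Reflect $B_{r/4}$ in its tangent hyperplane at the point nearest to $m$. The image lies in $B_r$ and meets $B_{r/4}$ in a single point, and no point moves farther from $m$. So the posterior mass of $B_{r/4}$ is at most $1/2$. But this mass tends to one in probability. Hence $m\in B_{r/2}$ with probability tending to one, and on that event the untruncated normal law gives $B_r$ mass $1-o(1)$, uniformly.

By (2), the volume of $I\cap B_r$ is at most $\omega_n/\sqrt{f_0}$. Among sets of a given volume, an upper level set of the normal density has the largest mass. Therefore
$$1-\alpha\le\limsup_n\Pr\{\theta\in I\}\le\Pr\big\{\chi^2_d\le(\det V/f_0)^{1/d}\chi^2\big\}<1-\alpha,$$
a contradiction. ∎

Localized priors are a classical tool for lower bounds (Hájek, 1972). The prior above is chosen to absorb the selection rule, so that local asymptotic normality is not needed.

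**Lemma 3.** *Let $\psi$ be smooth and strongly convex on $\mathbb R^d$, with $\det D^2\psi>f$ on $\Theta$. Let $C\subset\mathcal M$ be compact and convex, with $\nabla\psi(\Theta)\subset\operatorname{int}C$ and $\psi^*\ge A^*-\varepsilon$ on $C$. Select with probability*
$$w(x)=\exp\{n(A^*(x)-\psi^*(x)-\varepsilon)\}\,\mathbf 1\{x\in C\},$$
*set $\hat\theta=\nabla\psi^*(X)$, and report*
$$I=\{t\in\Theta:\ n(t-\hat\theta)^\top D^2\psi(\hat\theta)(t-\hat\theta)\le(1+\eta)\chi^2\}.$$
*For small $\eta>0$, this procedure is compatible with $\mathcal K_n$ for all large $n$, and $\frac1n\log s_n\to\psi-A-\varepsilon$ uniformly on $\Theta$.*

*Proof.* The estimate $\hat\theta$ stays in a compact set, and every point of $I$ is within $O(n^{-1/2})$ of it. Hence, uniformly over $X\in C$,
$$\int_I\sqrt f\le\omega_n(1+\eta)^{d/2}\Big\{\max_\Theta\big(f/\det D^2\psi\big)^{1/2}+o(1)\Big\}.$$
This is at most $\omega_n$ for small $\eta$ and large $n$.

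By compactness, it suffices to check coverage and the rate along an arbitrary convergent sequence $\theta_n\to\theta$ in $\Theta$. Put $x_n=\nabla\psi(\theta_n)$, and let $\nu_n$ be the restriction of $e^{nA^*}\mu_n$ to $C$. For any $y\in C$, we have on $C$
$$\nu_n(dx)=\exp\{n[A^*(x)-A^*(y)-\langle\nabla A^*(y),x-y\rangle]\}\ \Pr\nolimits_{\nabla A^*(y)}\{X\in dx\}.$$

This identity has two consequences. First, the bracket is $O(|x-y|^2)$, so the $\nu_n$-masses of all balls of radius $n^{-1/2}$ are bounded by one constant. Second, take $y=x_n$ and $u=\sqrt n(x-x_n)$. By Lyapunov's central limit theorem, the probability on the right becomes $N(0,\Sigma)$ in the limit, where $\Sigma^{-1}=D^2A^*(\nabla\psi(\theta))$. The exponential factor converges locally uniformly to $\exp(u^\top\Sigma^{-1}u/2)$. So in the variable $u$, the measure $\nu_n$ converges vaguely to a positive multiple of Lebesgue measure.

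Now write $R_n(x)=\psi^*(x)-\langle\theta_n,x\rangle+\psi(\theta_n)$. Then
$$\Pr\nolimits_{\theta_n}\{S=1,\ X\in dx\}=e^{n(\psi(\theta_n)-A(\theta_n)-\varepsilon)}\,e^{-nR_n(x)}\,\nu_n(dx).$$
The conjugate $\psi^*$ is smooth with positive definite Hessian, and $R_n$ has its minimum value zero at $x_n$. Thus $nR_n\ge c|u|^2$ on $C$ for a fixed $c>0$, and $nR_n\to\frac12u^\top D^2\psi(\theta)^{-1}u$ locally uniformly.

Summing over unit cubes in $u$, the first consequence makes the tails uniformly negligible. The second then shows that $\int e^{-nR_n}d\nu_n$ tends to a positive constant, which gives the rate. It also shows that, given $S=1$,
$$\sqrt n(X-x_n)\Rightarrow N(0,D^2\psi(\theta)).$$
By the delta method, $\sqrt n(\hat\theta-\theta_n)\Rightarrow N(0,D^2\psi(\theta)^{-1})$. The conditional coverage therefore tends to $\Pr\{\chi^2_d\le(1+\eta)\chi^2\}>1-\alpha$. ∎

**Remark 1.** If $f\le\det D^2A$ on $\Theta$, then $\Psi=A$ and there is no exponential cost. In contrast, $\Psi(\theta_0)<A(\theta_0)$ at every interior point where $f>\det D^2A$. To see this, let $G=D^2A(\theta_0)^{-1}$. For $\psi\in\mathcal C$, the arithmetic–geometric mean inequality gives $\operatorname{tr}(GD^2\psi)\ge d(f\det G)^{1/d}$. Near $\theta_0$, this exceeds $\operatorname{tr}(GD^2A)$ by a fixed positive amount. After a linear change of variables, $\psi-A$ is then a nonpositive function whose Laplacian is bounded below by a fixed positive constant on a fixed ball. The mean value inequality bounds $(\psi-A)(\theta_0)$ away from zero, uniformly over $\mathcal C$.

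### 5.3 Two examples

In the normal case $\operatorname{vol}(\mathcal M)=\infty$, so every demand on a compact $\Theta$ can be met. On a ball, the cost has a closed form.

**Corollary 2.** *Let $X\sim N(\theta,\mathrm{Id}/n)$ with $|\theta|\le M$, and let $v>1$. Require each report to have at most the volume of the usual confidence ball based on $vn$ observations. In every dimension, the optimal selection probability is*
$$s_n(\theta)=\exp\Big\{-\frac n2(v-1)\big(vM^2-|\theta|^2\big)+o(n)\Big\}.$$

*Proof.* Here $f\equiv v^d$. By rotation invariance, $\Psi(\theta)=g(|\theta|)$ for a convex function $g$. For each $\psi\in\mathcal C$, the arithmetic–geometric mean inequality and (F1) show that $\psi-v|\theta|^2/2$ is subharmonic inside $\Theta$. The same then holds for the continuous supremum $\Psi$. Hence $g(r)-vr^2/2$ is nondecreasing on $[0,M]$, and the slope of $g$ at $M$ is at least $vM$. By convexity,
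$$g(M)+vM(vM-M)\le g(vM)\le v^2M^2/2 .$$
It follows that $g(r)\le vr^2/2-v(v-1)M^2/2$ on $[0,M]$. Extending this bound by $vMr-v^2M^2/2$ for $r>M$ gives a member of $\mathcal C$, so equality holds. Now apply Theorem 3. ∎

In this example, the selection rule associated with $\Psi$ is proportional to $\exp\{n(1-1/v)|x|^2/2\}$ on a ball. This inverted Gaussian filter is known in quantum optics (Fiurášek and Cerf, 2012). The corollary shows that no selection rule has a better exponential rate for our problem.

When the observations are bounded, the conservation law limits what is possible at any cost.

**Corollary 3.** *Observe $n$ Bernoulli trials with success probability $p\in(0,1)$. Let $\delta_n$ be the infimum of the values $\delta$ for which some compatible procedure reports only intervals for $p$ of length at most $2\delta$. Then*
$$\sqrt n\,\delta_n\to z_{\alpha/2}/\sqrt6 .$$

*Proof.* Write $z=z_{\alpha/2}$ and $\delta=z/\sqrt{bn}$. The natural parameter is $\theta=\log\{p/(1-p)\}$, so $dp=p(1-p)\,d\theta$. The length constraint is (2) with $f=bp^2(1-p)^2$, and
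$$\int_{\mathbb R}f\,d\theta=b\int_0^1p(1-p)\,dp=\frac b6,\qquad\operatorname{vol}(\mathcal M)=1.$$
If $b>6$, Theorem 3(i) on a large compact interval rules out compatible procedures for all large $n$.

Now let $b<6$. We must also handle values of $p$ near $0$ and $1$. Choose $\alpha'<\alpha$ and $\varepsilon>0$ so that
$$b':=\frac{b\,z_{\alpha'/2}^2}{(1-\varepsilon)z^2}<6.$$
Fix a small $a>0$. Apply Theorem 3(ii) to the first $\lceil(1-\varepsilon)n\rceil$ trials, with level $\alpha'$, constant $b'$ and parameter range $p\in[a,1-a]$. This gives a selection rule and an interval of length at most $2\delta$.

Let $\tilde p$ be the proportion of successes in the remaining trials, which are independent of the selection. Upon selection, report the interval above if $\tilde p\in[2a,1-2a]$, and report $\tilde p\pm\delta$ otherwise.

The conditional probability of reporting the first interval and missing is at most $\alpha'$ if $p\in[a,1-a]$, and is $o(1)$ otherwise. The conditional probability of reporting the second and missing is $o(1)$ if $p\in[3a,1-3a]$. For other $p$, Chebyshev's inequality bounds it by $3ab/(\varepsilon z^2)+o(1)$. All these bounds are uniform in $p$. For small $a$ and large $n$, the total is below $\alpha$. ∎

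In effect, selection replaces the largest value of the variance $p(1-p)$, which is $1/4$, by its average, which is $1/6$.

## 6 Discussion

The incompatibility noticed by Weinstein and Ramdas is one of three difficulties that a conditional procedure can face.

1. **The target sets do not overlap enough.** This is the case for exact sign determination. More data cannot help, and the obstruction applies to every procedure that controls the pFCR.
2. **The criterion demands more information in total than the model supplies.** On a compact parameter set, this occurs only for bounded observations, and more data removes it.
3. **A fixed point exists but rarely reports.** This happens for a small tolerance, and at every interior point where the demanded information exceeds the Fisher information.

Compatibility is therefore possible far more often than the sign example suggests. Our results nevertheless support the use of marginal intervals when the criterion is demanding, because the bounds on the selection probability hold for all conditional procedures. The constructions in Theorems 1 and 3 serve to show that the limits are exact, and we do not propose them for routine use.

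We have not settled the boundary cases $1-\alpha=\beta(\mathcal K)$ and $\int_\Theta f=\operatorname{vol}(\mathcal M)$. It would also be natural to limit the diameter of the report instead of its volume, or to allow nuisance parameters. We expect that the determinant would then be replaced by another function of the Hessian.

## References

Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory*. Wiley.

Benjamini, Y. and Yekutieli, D. (2005). False discovery rate–adjusted multiple confidence intervals for selected parameters. *J. Amer. Statist. Assoc.* 100.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44.

Chase, Z., Moran, S. and Yehudayoff, A. (2023). Stability and replicability in learning. *Proc. FOCS*.

Chow, C. K. (1970). On optimum recognition error and reject tradeoff. *IEEE Trans. Inform. Theory* 16.

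Combes, J., Ferrie, C., Jiang, Z. and Caves, C. M. (2014). Quantum limits on postselected, probabilistic quantum metrology. *Phys. Rev. A* 89.

Dzemski, A., Okui, R. and Wang, W. (2025). Location characteristics of conditional selective confidence intervals via polyhedral methods. arXiv:2502.20917.

Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

Fiurášek, J. and Cerf, N. J. (2012). Gaussian postselection and virtual noiseless amplification in continuous-variable quantum key distribution. *Phys. Rev. A* 86.

Frostig, T., Benjamini, Y. and Heller, R. (2024). Direction preferring confidence intervals. arXiv:2404.00319.

Gendra, B., Ronco-Bonvehi, E., Calsamiglia, J., Muñoz-Tapia, R. and Bagan, E. (2013). Quantum metrology assisted by abstention. *Phys. Rev. Lett.* 110.

Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp.* 1.

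Kivaranovic, D. and Leeb, H. (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *J. Amer. Statist. Assoc.* 116.

McCann, R. J. (1997). A convexity principle for interacting gases. *Adv. Math.* 128.

Regula, B., Lami, L. and Wilde, M. M. (2024). Postselected quantum hypothesis testing. *IEEE Trans. Inform. Theory* 70.

Villani, C. (2003). *Topics in Optimal Transportation*. American Mathematical Society.

Weinstein, A., Fithian, W. and Benjamini, Y. (2013). Selection adjusted confidence intervals with more power to determine the sign. *J. Amer. Statist. Assoc.* 108.

Weinstein, A. and Ramdas, A. (2019). Online control of the false coverage rate and false sign rate. arXiv:1905.01059.

Weinstein, A. and Yekutieli, D. (2020). Selective sign-determining multiple confidence intervals with FCR control. *Statist. Sinica* 30.
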